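\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{main}[thm]{Main theorem}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\calF}{\mathcal F}
\newcommand{\calO}{\mathcal O}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\cone}[1]{\langle #1\rangle}

\title{Blow-up Trees of Sum-of-Products Polynomials\\ Can Be Exponentially Larger than Toric Resolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real log canonical threshold (RLCT) is commonly computed by blowing up a polynomial until it is normal crossing on every chart. Hirose gave blow-up algorithms for sum-of-products (sop) polynomials and proved that they halt. This paper asks whether a better choice of centers can make the blow-up tree about as small as a toric resolution of the same polynomial. In two variables it can. We show that in three variables, for ordinary (unweighted) blow-ups with non-singular algebraic centers, the loss can be exponential.

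The first result concerns an explicit binomial whose exponents come from the Fibonacci numbers $F_k$. It has a toric resolution with $O(k)$ charts, but every resolution by blow-ups uses at least $F_k/2-1$ irreducible centers.

The second concerns the binomials $x^{2a}y^{2b}+z^{2c}$ with $\gcd(a,b,c)=1$ and $a,b,c\leq D$. Almost all of them have a toric resolution with $O(\log^7D)$ charts, but need $D^{\delta}$ charts when they are resolved by blow-ups with coordinate centers. Here $\delta>0$ is an absolute constant.

The third concerns the depth of the tree. For every $N\geq2$ we construct a sop polynomial with $O(\log N)$ terms that has a toric resolution with $O(\log N)$ charts, although every blow-up tree resolving it has depth at least $N$. The centers may be non-toric and disconnected. It follows that a toric birational morphism of non-singular threefolds can have a weak factorization of length $O(\log N)$ and no strong factorization of length less than $N$.
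\end{abstract}

\setcounter{tocdepth}{3}
\tableofcontents

\section{Introduction}
Hirose \cite{Hir} proposed blow-up algorithms for sum-of-products polynomials in order to study their real log canonical thresholds. His halting theorem leaves open how large the output has to be. Part of its size may be unavoidable, because every resolution of the given polynomial may be large. This paper therefore compares the best blow-up tree of a polynomial with other resolutions of the same polynomial.

This section first fixes the two kinds of resolution to be compared. It then reviews earlier work and describes what is new here.

\subsection{resolution of singularities in learning theory}

\subsubsection{real log canonical threshold}
Let $f\geq0$ be the mean error function of a statistical model, or a polynomial equivalent to it, and let $\varphi$ be the prior. The RLCT is the number $\lambda$ such that $-\lambda$ is the largest pole of $\int f(w)^{t}\varphi(w)\,dw$ as a function of $t$. In the realizable case, the mean Bayesian generalization error from $n$ samples is asymptotically $\lambda/n$ \cite{Wat}.

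A function is \textbf{normal crossing} at a point if it is a unit times a monomial in some analytic local coordinates. The RLCT can be read off once $f$ and the Jacobian have been made normal crossing, and Hironaka's theorem \cite{Hk} says that finitely many blow-ups achieve this. From now on there are three variables, $w=(x,y,z)$.

\subsubsection{blow-up tree}
Since we prove lower bounds, we allow more trees than \cite{Hir} does.

\begin{dfn}[blow-up tree]
A \textbf{blow-up tree} is a finite rooted tree of non-singular real algebraic varieties with root $\RR^3$. At each inner node $V$ a closed center $Z\subset V$ is chosen, which is a disjoint union of finitely many points and non-singular irreducible algebraic curves. The children of $V$ are Zariski open sets that cover the blow-up $B_Z(V)$.

The tree \textbf{resolves} $f$ if the pullback of $f$ is normal crossing at every point of every leaf. Its \textbf{depth} is the largest number of edges on a path from the root. Its \textbf{number of centers} is the total number of irreducible components of all its centers.
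\end{dfn}

A sequence of global blow-ups is a tree in which each inner node has one child. Non-singular surfaces are omitted as centers because blowing them up changes nothing. We do not require a center to lie in the singular locus or to meet the exceptional divisors transversally.

A \textbf{coordinate tree} is the special case produced by the algorithms of \cite{Hir}. Each node is a copy of $\RR^3$, each center is $C_T=\{w_i=0\ (i\in T)\}$ with $T\subset\{1,2,3\}$ and $|T|\geq2$, and the children are the $|T|$ standard charts. A coordinate tree has more leaves than centers.

\subsubsection{toric modification}
We use the standard facts on fans in \cite{CLS}. Write $\cone{b_1,\ldots,b_r}$ for the cone generated by $b_1,\ldots,b_r$, write $e_1,e_2,e_3$ for the standard basis, and put $\one=(1,1,1)$. A cone is \textbf{unimodular} if it is generated by part of a basis of $\ZZ^3$. A fan that subdivides $\RR^3_{\geq0}$ into unimodular cones defines a \textbf{toric modification} of $\RR^3$. It has one \textbf{chart} for each three-dimensional cone $\cone{b_1,b_2,b_3}$. On this chart $w^a=\prod_i\xi_i^{a\cdot b_i}$, and the Jacobian is a monomial up to sign. The star subdivision of a unimodular cone at the sum of its generators is an ordinary blow-up.

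The \textbf{Stern--Brocot tree} of a two-dimensional unimodular cone has that cone at level $0$, and the children of $\cone{p,q}$ are $\cone{p,p+q}$ and $\cone{p+q,q}$. Every two-dimensional unimodular subcone occurs in this tree. Every subdivision into unimodular cones is the set of leaves of a finite subtree. In particular, every toric modification in two variables comes from a coordinate tree.

\subsection{previous studies}

\subsubsection{blow-up algorithms for sum-of-products polynomials}
A \textbf{sop polynomial} is a sum of distinct monomials with coefficient $1$ \cite{Hir}. All our examples have even exponents, so they are non-negative:
\begin{equation}\label{eq:f}
f(w)=\sum_{j=1}^nw^{2a_j},\qquad a_j\in\NN_0^3.
\end{equation}
Put $h_f(u)=\min_j a_j\cdot u$. This function is linear on a cone if and only if a single $a_j$ attains the minimum on the whole cone. A toric modification is a \textbf{toric resolution} of $f$ if $h_f$ is linear on each of its cones. On every chart, $f$ is then a monomial multiplied by a factor of the form $1+(\text{sum of squares})$, so it is normal crossing.

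Hirose's algorithms \cite{Hir} return, in particular, a coordinate tree that resolves any polynomial \eqref{eq:f}. Related halting theorems are due to Spivakovsky \cite{Spi}, De Concini and Procesi \cite{DP}, and Goward \cite{Gow}. Gaube and Schober \cite{GS} give upper bounds on the trees produced for a binomial by four rules for choosing centers. B\'erczi, Fan and Zeng \cite{BFZ} search for small trees by reinforcement learning.

\subsubsection{resolutions that are not composed of blow-ups}
In dimension three, a birational morphism of non-singular varieties need not be a composition of blow-ups with non-singular centers. See Sally \cite{Sal} and Shannon \cite{Sha} for local examples and Oda \cite{Oda} for toric ones. These examples are the closest precedent for this paper, but they are qualitative.

Oda asked whether two non-singular toric varieties related by a proper toric birational map always have a common iterated blow-up, called a strong factorization. A recent preprint \cite{O3} proves this in dimension three. Da Silva and Karu \cite{DK} report computations of the length of the factorizations found by one algorithm. When arbitrary (weighted) star subdivisions are allowed, Adiprasito and Pak \cite[Theorem 3.1]{AP} give a cubic upper bound for triangulations of a polygon. Bakhtary \cite{Bak} gives sharp lower bounds for making certain complete fans projective. His bounds apply to all non-singular projective refinements, so they do not separate blow-ups from other modifications.

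\subsubsection{novelty and utility of this study}
This paper gives polynomials that have a small toric resolution and no small blow-up tree. To our knowledge, no superpolynomial gap of this kind was known, even for coordinate centers. Two of our three lower bounds allow all the centers in the definition above. The remaining one is restricted to coordinate trees, but holds for almost all members of a natural family of binomials. Thus no rule for selecting centers, however much computation it uses, can always keep the output within a polynomial of the smallest toric resolution.

Several ingredients are borrowed. The use of irreducible lattice points to find divisors on an arbitrary resolution comes from Bouvier and Gonzalez-Sprinberg \cite{BG} and Ishii and Koll\'ar \cite{IK}. Section \ref{sec:generic_toric} uses a theorem of Seb\H{o} \cite{Seb} and the classical exponential sums for good lattice points \cite[Chapter 5]{Nie}. Lemma \ref{lmm:euclid} is a one-sided analogue of Riley's logarithmic Euclidean algorithm for three or more integers \cite{Ril}. His algorithm uses both additions and subtractions, and the idea of compressing steps by Fibonacci numbers is taken from it.

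\section{Examples and main theorem}
For positive integers $a,b,c$, put
\[f_{a,b,c}=x^{2a}y^{2b}+z^{2c}.\]
In the terminology of \cite{Hir} these are exclusive sop binomials, since no variable occurs in both terms. Let $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$. Constants implied by $O(\cdot)$ are absolute.

\begin{main}[an explicit binomial]\label{thm:explicit}
Let $k\geq2$, $a=F_{k+1}$ and $b=F_k$. Then $f_{a,b,2a}$ has a toric resolution with at most $27k+28$ charts. Every blow-up tree that resolves $f_{a,b,2a}$ has at least $F_k/2-1$ centers.
\end{main}

The exponents above are special. For coordinate trees, a superpolynomial gap occurs for most exponents.

\begin{main}[almost all binomials]\label{thm:generic}
There is an absolute constant $\delta>0$ with the following property. Let $D\geq2$. For all but $O(D^3/\log D)$ of the triples $1\leq a,b,c\leq D$ with $\gcd(a,b,c)=1$,
\begin{enumerate}
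\item $f_{a,b,c}$ has a toric resolution with $O(\log^7D)$ charts, and
\item every coordinate tree that resolves $f_{a,b,c}$ has at least $D^\delta$ leaves.
\end{enumerate}
\end{main}

A positive proportion of all triples have greatest common divisor $1$, so the proportion of exceptions tends to zero.

A tree with many centers may still be shallow, because disjoint centers can be blown up simultaneously. The last theorem bounds the depth itself.

\begin{main}[depth]\label{thm:depth}
For every integer $N\geq2$ there is a polynomial $f_N$ of the form \eqref{eq:f} with $O(\log N)$ terms that has a toric resolution with $O(\log N)$ charts, and such that every blow-up tree that resolves $f_N$ has depth at least $N$.
\end{main}

\section{Proof of main theorem}
The three cases are independent of one another. Each lower bound uses only the following consequence of normal crossing.

\begin{lmm}\label{lmm:P}
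If a blow-up tree resolves the polynomial \eqref{eq:f}, then at every point of every leaf
\begin{equation}
\text{one of the monomials $w^{a_j}$ divides all the others.}\tag{P}
\end{equation}
\end{lmm}
\begin{proof}
Since $f\geq0$, it is locally a unit times $\xi^{2\kappa}$ for some coordinates $\xi$ and some $\kappa\in\NN_0^3$. Each $|w^{a_j}|$ is then bounded by a constant times $|\xi^\kappa|$, so $\xi^\kappa$ divides $w^{a_j}$. The squares of the quotients add up to a unit. Hence one of the quotients is a unit.
\end{proof}

By faithful flatness, (P) means the same in the analytic and in the algebraic local ring. It is preserved under pullback.

\subsection{case of the explicit binomial}
Let $a=F_{k+1}$, $b=F_k$, $v=(a,b,-2a)$ and $p=(2,0,1)$. Note that $v\cdot p=0$, $b<a$ and $\gcd(a,b)=1$.

\subsubsection{toric resolution}
We need a unimodular fan on whose cones $v\cdot u$ does not change sign. On the face $u_1=0$, start from the vectors $2e_2$ and $e_3$, where $v$ takes the values $2F_k$ and $-2F_{k+1}$. As long as two neighbouring vectors have values of opposite signs, insert their sum between them. This is the subtractive Euclidean algorithm on $(F_k,F_{k+1})$, and it stops after $k$ insertions. It leaves vectors $q_0=2e_2,q_1,\ldots,q_{k+1}=e_3$, in which neighbours have determinant $2$.

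The cones $\cone{p,e_1,e_2}$ and $\cone{p,q_i,q_{i+1}}$ $(0\leq i\leq k)$ subdivide $\RR^3_{\geq0}$, and $v\cdot u$ does not change sign on any of them. The first is unimodular. In each of the others, the primitive generators span a sublattice of index at most $4$.

If a cone with primitive generators $b_i$ is not unimodular, it contains a primitive lattice point $\sum t_ib_i$ with $0\leq t_i<1$. The star subdivision at this point replaces each maximal cone containing it by at most three cones of smaller index. By repeating this, we obtain a toric resolution with at most $1+3^3(k+1)$ charts.

\subsubsection{lower bound for blow-up trees}
Fix a tree that resolves $f_{a,b,2a}$. For an integer $j$ with $0<j<b$ and $j\equiv b\pmod2$, put
\[u=\Bigl(j,\ a,\ \frac{j+b}{2}\Bigr),\qquad\text{so that } v\cdot u=0.\]
There are at least $b/2-1$ such vectors. It suffices to show that each of them is the vector of vanishing orders of $(x,y,z)$ along the exceptional divisor of some component of some center.

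Choose non-zero constants $c_i$ so that the arc $(c_1t^{u_1},c_2t^{u_2},c_3t^{u_3})$ avoids the images of all centers for small $t\neq0$. Blow-ups are proper, so the arc lifts to a leaf. Let $P$ be the point of the lifted arc at $t=0$; it lies over the origin. The algebraic local ring $\calO_P$ is regular, hence a unique factorization domain.

\begin{lmm}\label{lmm:two}
The ideal $(x,y,z)\calO_P$ is generated by two elements.
\end{lmm}
\begin{proof}
Property (P) fails at the origin of $\RR^3$. Hence, on the path to $P$, there is a first center that passes through the image of $P$. Before that blow-up the local ring is still the local ring of the origin. The ideal $J$ of this center is generated by two or three members of a regular system of parameters. Thus $(x,y,z)=J+(\zeta)$ for some $\zeta$, and $J\calO_P$ is principal.
\end{proof}

By (P), one of $x^ay^b$ and $z^{2a}$ divides the other in $\calO_P$. The quotient has order $0$ along the arc, so it is a unit. For each prime factor $\pi$ of $xyz$ in $\calO_P$, let $o(\pi)\in\NN_0^3$ list its exponents in $x,y,z$, and let $n_\pi\geq1$ be its order along the arc. Then
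\[v\cdot o(\pi)=0,\qquad u=\sum_\pi n_\pi\,o(\pi).\]
The first equation shows that $a$ divides $o_2(\pi)$. Since $u_2=a$, exactly one prime $\xi$ has $o_2(\xi)>0$, and it satisfies $o_2(\xi)=a$ and $n_\xi=1$. Every other prime has $o(\pi)=o_3(\pi)\,p$.

Put $\eta=\prod_{\pi\neq\xi}\pi^{o_3(\pi)}$ and $o(\xi)=(r,a,s)$. We have $r\leq j<b$ and $s=(r+b)/2$. Therefore, up to units,
\[x=\xi^{r}\eta^2,\qquad z=\xi^{s}\eta,\qquad y=\xi^{a},\qquad r<s<a.\]

Suppose that $\eta$ is not a unit. Then $x\notin(y,z)$, because $\xi^{s}$ does not divide $x$, and $y\notin(x,z)$, because $\eta$ does not divide $y$. If $\xi^s\eta=\alpha\xi^r\eta^2+\beta\xi^a$, then $\xi^{s-r}$ divides $\alpha$ and $\eta$ divides $\beta$. Dividing by $\xi^s\eta$ gives $1\in(\eta,\xi^{a-s})$, which is false. So none of $x,y,z$ is a redundant generator. By Nakayama's lemma the ideal needs three generators, contrary to Lemma \ref{lmm:two}.

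Hence $\xi$ is the only prime factor of $xyz$, and $o(\xi)=u$. The divisor $\xi=0$ is contracted to the origin. A blow-up contracts only its own exceptional divisors, so $\xi=0$ is the strict transform of the exceptional divisor of a component of a center. This proves Main theorem \ref{thm:explicit}. \qed

\subsection{case of almost all binomials}
Let $v=(a,b,-c)$. The norm $\|\cdot\|$ is the maximum norm.

\subsubsection{toric resolution}\label{sec:generic_toric}
For $\epsilon=\pm1$, put $\sigma_\epsilon=\{u\in\RR^3_{\geq0}\mid\epsilon\,v\cdot u\geq0\}$. A non-zero lattice point of a cone is \textbf{irreducible} if it is not the sum of two non-zero lattice points of that cone.

\begin{thm}[Seb\H{o} \cite{Seb}; see also \cite{BG}]
Every pointed rational polyhedral cone in $\RR^3$ has a subdivision into unimodular cones whose generators are irreducible points of the given cone.
\end{thm}

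Apply this to $\sigma_1$ and $\sigma_{-1}$. On their common two-dimensional face, both subdivisions use exactly the irreducible points of that face, so they agree. A triangulated polygon has fewer than twice as many triangles as vertices. It therefore suffices to count irreducible points.

Put $\psi(t)=1/\mathrm{dist}(t,\ZZ)$ for $t\notin\ZZ$ and $\psi(t)=2c$ for $t\in\ZZ$, and define
\[R=R(a,b,c)=1+\frac1c\sum_{r=1}^{c-1}\psi\Bigl(\frac{ra}{c}\Bigr)\psi\Bigl(\frac{rb}{c}\Bigr)\psi\Bigl(\frac rc\Bigr).\]
Let $J_1,J_2,J_3$ be intervals of integers with $|J_1|,|J_2|\leq2c$. Orthogonality of characters and the bound for a geometric sum give
\begin{equation}\label{eq:count}
\left|\#\{(z_1,z_2,s')\in J_1\times J_2\times J_3\mid az_1+bz_2\equiv\epsilon s'\ (\mathrm{mod}\ c)\}-\frac{|J_1||J_2||J_3|}{c}\right|<R.
\end{equation}

\begin{lmm}\label{lmm:irr}
If $a,b,c\leq D$, then $\sigma_\epsilon$ has $O(R\log^2D+D^3/(abc))$ irreducible points.
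\end{lmm}
\begin{proof}
Let $u$ be irreducible and put $s=\epsilon\,v\cdot u$. The triple $(u_1,u_2,s)$ determines $u$ and satisfies the congruence in \eqref{eq:count}.

We first show that $s\leq D$ and $u_1,u_2\leq c$. If $s>D$, one can split off $e_3$ from $u$ when $\epsilon=-1$, and one of $e_1,e_2$ when $\epsilon=1$. If $u_1>c$ and $u_3\geq a$, one can split off $(c,0,a)$. If $u_1>c$ and $u_3<a$, then $v\cdot u>a$ and one can split off $e_1$. The argument for $u_2$ is the same.

The number of $u$ with $au_1<4D$ and $bu_2<4D$ is at most
\[(4D/a+1)(4D/b+1)(D/c+1)=O(D^3/(abc)).\]
By symmetry it remains to treat $au_1\geq4D$. In this case $u_1\geq4$. Let $J_1,J_2,J_3$ consist of the integers in $[u_1/4,3u_1/4]$, $[0,u_2]$ and $[0,s]$.

If $(z_1,z_2,s')$ were a solution of the congruence in this box, then $z_3=(az_1+bz_2-\epsilon s')/c$ would be non-negative, because $az_1\geq D\geq s'$. So $(z_1,z_2,z_3)$ would be a non-zero lattice point of $\sigma_\epsilon$. The solution $(u_1-z_1,u_2-z_2,s-s')$ lies in the same box, so $u$ would be reducible. Hence the box contains no solution. Since $|J_1|\geq(u_1+1)/4$, inequality \eqref{eq:count} gives
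\[(u_1+1)(u_2+1)(s+1)<4cR.\]
Divide the ranges of $u_1+1$ and $u_2+1$ into dyadic intervals. This covers all such triples by $O(\log^2D)$ boxes with $|J_1|,|J_2|\leq2c$ and $|J_1||J_2||J_3|\leq4cR$. By \eqref{eq:count}, each box contains fewer than $5R$ solutions.
\end{proof}

\begin{lmm}\label{lmm:avg}
The sum of $R(a,b,c)$ over all $1\leq a,b,c\leq D$ with $\gcd(a,b,c)=1$ is $O(D^3\log^4D)$.
\end{lmm}
\begin{proof}
Fix $c$ and $r$, and let $q\geq2$ be the denominator of $r/c$ in lowest terms. The sum of $\psi(ra/c)$ over $a\leq D$ with $q\nmid a$ is $O(D\log D)$. The sum over $a\leq D$ with $q\mid a$ is at most $2cD/q$. Since $q$ cannot divide both $a$ and $b$, the sum of $\psi(ra/c)\psi(rb/c)$ over the admissible pairs is $O((c/q)D^2\log^2D)$.

The sum of $\psi(r/c)$ over the $r$ with a given $q$ is $O(q\log D)$. Thus each divisor $q$ of $c$ contributes $O(D^2\log^3D)$ to the sum of $R$. There are $O(D\log D)$ pairs $(q,c)$ with $q\mid c$ and $c\leq D$.
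\end{proof}

By Lemma \ref{lmm:avg}, all but $O(D^3/\log D)$ of the triples satisfy both $R\leq\log^5D$ and $a,b,c\geq D/\log D$. For these, Lemma \ref{lmm:irr} proves part 1 of Main theorem \ref{thm:generic}.

\subsubsection{lower bound for coordinate trees}\label{sec:generic_lower}
Label each node of a coordinate tree by half the difference of the exponent vectors of the two terms. The root has label $(a,b,-c)$. If a node has label $v$ and center $C_T$, its children are obtained by replacing one entry $v_i$ $(i\in T)$ by
\[v_T=\sum_{j\in T}v_j.\]
The binomial is resolved on a node exactly when its label has no two entries of opposite signs.

Let $L(v)$ be the least number of leaves of a resolving coordinate tree with root label $v$. It is finite by \cite{Hir}, and it is invariant under permutations of the entries and under $v\mapsto-v$. For each unresolved label fix an optimal center, so that $L(v)$ is the sum of the values of $L$ on the children.

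Let $\calF$ be the set of vectors in $\ZZ^3$ that have entries of both signs and no zero entry. Let $\calZ$ be the set of non-zero vectors in $\ZZ^3$ with a zero entry. Put $\ell=L$ on $\calF$ and $\ell=1$ on $\calZ$. Note that $\ell\geq2$ on $\calF$. The next lemma describes each vector of $\calF$ in terms of one with a smaller value of $\ell$. It will show that few vectors have small trees.

\begin{lmm}\label{lmm:compress}
There is an absolute constant $C\geq1$ with the following property. For every $v=(a,b,-c)$ with $a,b,c\geq1$, there are an integer $K\geq2$, a vector $v'\in\calF\cup\calZ$, and an integer $3\times3$ matrix $M$ with entries of absolute value at most $K^C$, such that
\[\ell(v')\leq\ell(v)/K,\qquad\|v'\|\leq K^Cc,\qquad Mv'=(a',b',-c),\]
where $a'\equiv a$ and $b'\equiv b\pmod c$.
\end{lmm}
\begin{proof}
Let $T$ be the center chosen for $v$. Suppose first that $v_T\leq0$. Then $3\in T$, and by symmetry we may assume $2\in T$. In particular $b\leq c$.

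\emph{Case 1: $v_T=0$.} Then $b\equiv0$ or $b\equiv-a\pmod c$. Take $K=2$ and $v'=(a\bmod c,\,0,\,-c)\in\calZ$.

\emph{Case 2: $v_T<0$ and $a\leq100c$.} All children of $v$ lie in $\calF$ and have norm at most $100c$. Take $K=2$, let $v'$ be the child with the least $L$, and let $M$ undo the step.

\emph{Case 3: $v_T<0$ and $a>100c$.} Then $T=\{2,3\}$, and $u^{0}=(a,b-c,-c)$ is a child of $v$. Put $K=\lfloor\frac15\sqrt{a/c}\rfloor\geq2$. For $0\leq j<K$, let $T_j$ be the center chosen for $u^j$. Let $u^{j+1}$ and $\tilde u^{j+1}$ be the children of $u^j$ that replace the entries with indices $\min T_j$ and $\max T_j$ respectively.

By induction on $j\leq K$, the third entry of $u^j$ is $-c$, the second lies in $[-(j+1)c,-1]$, and the first lies in $[a-\frac12j(j+3)c,\,a]$. Since $a\geq25K^2c$, every $u^j$ has signs $(+,-,-)$, so the construction is well defined. It also follows that $\tilde u^1,\ldots,\tilde u^K$ lie in $\calF$ and have norm at most $a<25(K+1)^2c$.

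The subtrees of these $K$ nodes are disjoint. Hence one of them, $v'$, has $L(v')\leq L(v)/K$. Along the path $u^0,u^1,\ldots$, the second entry only receives copies of the third, and the first only receives copies of the other two. So $u^0$ is obtained from $u^j$ by a triangular integer matrix with entries $O(K^2)$. Undoing one more step at each end gives $v=Mv'$, where the entries of $M$ are $O(K^2)$.

Now let $v$ be arbitrary. While the current node $u$ has $u_T>0$ for its center $T$, pass to a child that replaces the first or the second entry. If $\{1,2\}\subset T$ there are two such children, and we take one with the smaller $L$. The first two entries stay positive and the third stays $-c$. The tree is finite, so we arrive at a node $u=(a_1,b_1,-c)$ with $u_T\leq0$.

Let $m$ be the number of steps with $\{1,2\}\subset T$. Then $L(u)\leq2^{-m}L(v)$. Modulo $c$, the first two entries change only at these steps, where one is added to the other. Thus $(a,b)^\top\equiv G(a_1,b_1)^\top\pmod c$ for an integer matrix $G$ with absolute row sums at most $2^m$. If $(K,v',M)$ works for $u$, then $(2^mK,\ v',\ \mathrm{diag}(G,1)M)$ works for $v$.
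\end{proof}

For $\theta>0$ define
\[W(S)=\sum_{v\in\calF,\ \ell(v)\leq S}\|v\|^{-5/2}\ell(v)^{-\theta},\qquad W_0=\sum_{v\in\calZ}\|v\|^{-5/2}.\]
The sum $W_0$ is finite because $\calZ$ lies in three planes. The six sign patterns in $\calF$ contribute equally to $W(S)$.

A triple $(K,v',M)$ from Lemma \ref{lmm:compress} determines $c$, and it determines $a$ and $b$ modulo $c$. The sum of $\|v\|^{-5/2}$ over the vectors $v$ assigned to this triple is therefore at most
\[c^{-5/2}\sum_{i,j\geq0}\max(1,i,j)^{-5/2}\leq C_1K^{5C/2}\|v'\|^{-5/2}\]
for an absolute constant $C_1$. Also $\ell(v)^{-\theta}\leq K^{-\theta}\ell(v')^{-\theta}$. For each $K$ there are at most $(3K^C)^9$ matrices $M$. Hence
\[W(S)\leq6\cdot3^9C_1\Bigl(\sum_{K\geq2}K^{12C-\theta}\Bigr)\bigl(W(S/2)+W_0\bigr).\]
Fix $\theta$ so large that the factor in front of $W(S/2)+W_0$ is at most $1/2$. Since $W(S)=0$ for $S<2$, induction gives $W(S)\leq W_0$ for all $S$. Therefore
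\[\#\{v\in\calF\mid\|v\|\leq D,\ L(v)\leq S\}\leq W_0D^{5/2}S^\theta.\]
For $\delta=1/(4\theta)$ and $S=D^\delta$, the right side is $O(D^{11/4})$. This proves part 2 of Main theorem \ref{thm:generic}. \qed

\subsection{case of general sop polynomial}
Put $H_i=\cone{\one,e_i}$ for $i=1,2,3$. We first show that every tree has to run the two-variable Euclidean algorithm inside one of these cones. We then show that a toric resolution can avoid these cones and use a much faster three-variable algorithm.

\subsubsection{lower bound for depth}

\begin{lmm}\label{lmm:depth}
Let $f$ be as in \eqref{eq:f} and let $m\geq0$. Suppose that for each $i=1,2,3$, the Stern--Brocot tree of $H_i$ contains a cone of level at least $m$ on which $h_f$ is not linear. Then every blow-up tree whose leaves satisfy \textup{(P)} has depth greater than $m$.
\end{lmm}
\begin{proof}
We use the following dichotomy. Let $\Gamma$ be a small non-singular arc in an inner node. If the center misses a point of $\Gamma$, then a neighbourhood of that point, containing a subarc of $\Gamma$, survives unchanged in some child. Otherwise the center coincides locally with $\Gamma$, because it is non-singular of dimension at most one.

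Say that a point of a node has \textbf{type} $\cone{p,q}$ if, in some analytic coordinates $(\xi,\eta,\zeta)$ centered there,
\[w_l=(\text{unit})\cdot\xi^{p_l}\eta^{q_l}\qquad(l=1,2,3).\]
At such a point, (P) holds if and only if $h_f$ is linear on $\cone{p,q}$. All nearby points of the arc $\xi=\eta=0$ have the same type. Blowing up this arc produces points of both types $\cone{p,p+q}$ and $\cone{p+q,q}$.

Suppose that some node has a point of type $H_i$. Let $H_i=\tau_0\supset\cdots\supset\tau_m$ be a path in the Stern--Brocot tree such that $h_f$ is not linear on $\tau_m$. A node with a point of type $\tau_j$ is not a leaf. If $j<m$, the dichotomy gives it a child with a point of type $\tau_j$ or $\tau_{j+1}$. As the tree is finite, we reach type $\tau_m$, after at least $m$ steps, at a node that is not a leaf. So the depth exceeds $m$.

It remains to find a point of type $H_i$. Since $h_f$ is not linear, (P) fails at the origin. Follow the origin down the tree until a center passes through it. If that component of the center is the point itself, use the chart $x=\xi$, $y=\xi\zeta$, $z=\xi\eta$. The point $\xi=\eta=0$, $\zeta=1$ has type $H_3$.

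Otherwise the component is a non-singular curve. The hypothesis is symmetric in the variables, so we may assume that $z$ is a local parameter on it. The curve is then $x=z\alpha(z)$, $y=z\beta(z)$ with $\alpha,\beta$ analytic. Its blow-up has a chart with coordinates $(\xi,z,\zeta)$, where
\[x=z\alpha(z)+\xi,\qquad y=z\beta(z)+\xi\zeta.\]
Let $\Gamma=\{\xi=z=0,\ \zeta\neq0\}$. If $\Gamma$ is blown up, the chart $z=\xi\eta$ gives
\[x=\xi\bigl(1+\eta\alpha(\xi\eta)\bigr),\qquad y=\xi\bigl(\zeta+\eta\beta(\xi\eta)\bigr),\qquad z=\xi\eta.\]
So a point of type $H_3$ then lies over each point of $\Gamma$. Property (P) fails at these points, and hence it fails at every point of $\Gamma$. No subarc of $\Gamma$ can therefore survive to a leaf. By the dichotomy, some subarc is blown up in the tree, and this produces a point of type $H_3$.
\end{proof}

\subsubsection{Euclidean algorithm with subtractions only}
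A \textbf{move} on $g\in\RR^3$ replaces an entry $g_i$ by $g_i-g_j$, where $j\neq i$. The entries may be permuted at no cost. Additions are not allowed, because the moves, read backwards, must describe a nested sequence of cones.

\begin{lmm}\label{lmm:euclid}
Every primitive $g\in\ZZ^3$ can be changed into $(1,-1,0)$ by $O(\log(2\|g\|))$ moves.
\end{lmm}
\begin{proof}
\emph{Step 1: finitely many moves suffice.}
By subtracting a non-zero entry repeatedly from another one, we obtain two entries $a>0$ and $-c<0$. Moves can add any number $jc-ia$ with $i,j\in\NN_0$ to the remaining entry $b$. These numbers are all the multiples of $\gcd(a,c)$. Since $g$ is primitive, we can make $b$ negative and prime to $a$. In the same way, we use the pair $(a,b)$ to change $-c$ into $1$, the pair $(1,b)$ to change $a$ into $-1$, and the pair $(1,-1)$ to change $b$ into $0$.

\emph{Step 2: a contracted plane.}
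The map $A(g)=(g_3-3g_1,\ g_1,\ g_2)$ costs three moves. Its characteristic polynomial $t^3+3t^2-1$ has a root $\mu\in(-3,-2.8)$ and two distinct roots in $(-2/3,2/3)$. The linear form
\[\rho(g)=\mu^2g_1+g_2+\mu g_3\]
satisfies $\rho\circ A=\mu\rho$. Hence
\begin{equation}\label{eq:A}
\|A^mg\|=O\bigl((2/3)^m\|g\|+3^m|\rho(g)|\bigr).
\end{equation}

Steps 3 and 4 prove the following claim. Every $\bar g\in\RR^3\setminus\{0\}$ has an open conical neighbourhood $U$ and a constant $C_U$ with this property: for each $g\in U$ not proportional to $\bar g$, there is a real $s\geq1$ such that at most $C_Us$ moves change $g$ into a vector of norm at most $2^{-s}\|g\|$.

\emph{Step 3: $\bar g$ is not proportional to an integer vector.}
After finitely many moves the vector has entries of both signs. Some two of its entries $a>0$ and $-c<0$ have an irrational ratio, since otherwise all ratios of non-zero entries would be rational. The numbers $jc-ia$ with $i,j\in\NN_0$ are then dense in $\RR$.

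Let $g^*$ be obtained by changing the remaining entry so that $\rho(g^*)=0$. Moves bring the vector arbitrarily close to $g^*$, and $A^mg^*\to0$. So one fixed sequence of moves changes $\bar g$ into a vector of norm less than $\|\bar g\|/2$. By continuity the claim holds with $s=1$.

\emph{Step 4: $\bar g$ is proportional to an integer vector.}
By Step 1, a fixed sequence of moves takes $\bar g$ to a positive multiple of $(1,-1,0)$. This changes norms by a bounded factor. It therefore suffices to treat $\bar g=(1,-1,0)$, provided that the number $s$ we find tends to infinity as the direction of $g$ approaches that of $\bar g$.

Put $y_{-1}=g_1+g_2$ and $y_0=g_3$. They are not both zero. The operations $g_1\leftarrow g_1-g_3$ and $g_3\leftarrow g_3-g_1-g_2$ fix $\bar g$, and each subtracts one of $y_{-1},y_0$ from the other. After at most two moves we may thus assume $y_{-1}y_0\leq0$. Define $y_{i+1}=y_{i-1}-y_i$. The numbers $y_1,y_2,\ldots$ are non-zero and alternate in sign, and for $i\geq1$
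\begin{equation}\label{eq:y}
|y_{i+1}|=|y_i|+|y_{i-1}|\leq2|y_i|,\qquad|y_i|\geq F_i|y_1|.
\end{equation}
Let $n$ be the least index with $|y_n|\geq20\|g\|$. Since $|y_1|\leq3\|g\|$, we have $|y_n|<40\|g\|$. As the direction of $g$ approaches that of $\bar g$, the ratio $|y_1|/\|g\|$ tends to $0$, so $n\to\infty$.

Consider the two maps
\[B_0(g)=(g_3-g_2,\ g_2,\ g_1+g_2-g_3),\qquad B_1(g)=(g_1,\ g_3-g_1,\ g_1+g_2-g_3).\]
Each costs two moves. For $B_0$, subtract the second entry from the third, subtract the new third entry from the first, and permute; $B_1$ is symmetric. By induction on $n$, applying $B_{\epsilon_1},\ldots,B_{\epsilon_n}$ in this order changes $g$ into
\[G(t)=(y_{n-1}-g_2+t,\ \ g_2-t,\ \ y_n),\qquad t=\sum_{i=1}^n\epsilon_iy_i,\qquad\epsilon_i\in\{0,1\}.\]

The possible values of $t$ form a translate of the set of subset sums of $|y_1|,\ldots,|y_n|$. By \eqref{eq:y}, $|y_{i+1}|\leq|y_1|+\sum_{l=1}^i|y_l|$. So, by induction, consecutive possible values differ by at most $|y_1|$.

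The two extreme values are $t'=y_n+y_{n-2}+\cdots$ and $t''=y_{n-1}+y_{n-3}+\cdots$. Since $y_i=y_{i-1}-y_{i+1}$, these sums telescope, and each of $t'+y_{n+1}$ and $t''+y_n$ equals $y_0$ or $y_1$. Put $r=-y_{n+1}/y_n\in[1,2]$. Then $G(t')$ and $G(t'')$ differ from
\[y_n(1,-r,1)\qquad\text{and}\qquad y_n(-r,1,1)\]
respectively, by vectors $(\beta,-\beta,0)$ with $|\beta|\leq4\|g\|$. On such a vector $|\rho|\leq32\|g\|$. On the other hand, $\rho(1,-r,1)>2$ and $\rho(-r,1,1)<-2$. So $\rho(G(t'))$ and $\rho(G(t''))$ have opposite signs.

The function $\rho(G(t))$ is affine in $t$ with slope $\mu^2-1\in(0,8)$. Hence some choice of the $\epsilon_i$ gives
\[\|G(t)\|=O(\|g\|),\qquad|\rho(G(t))|\leq8|y_1|=O(\phi^{-n}\|g\|),\qquad\phi=\frac{1+\sqrt5}{2}.\]
Now apply $A^m$ with $m=\lfloor n/4\rfloor$. Because $3/\phi^4<2/3$, the bound \eqref{eq:A} shows that the result has norm $O((2/3)^{n/4}\|g\|)$. We have used at most $3n+2$ moves. Since $(2/3)^{1/4}<2^{-1/10}$, the claim holds with $s=n/10$ when $U$ is small enough.

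\emph{Step 5: conclusion.}
Finitely many of the sets $U$ cover the unit sphere. Hence the claim holds, with a single constant $C$, for all primitive vectors outside a finite set. Moves preserve primitivity, so the norm never drops below $1$. Repeated use of the claim therefore reaches this finite set within $C\log_2\|g\|$ moves. Step 1 finishes with a bounded number of further moves.
\end{proof}

\subsubsection{construction of the polynomial}\label{sec:construction}
Call a subdivision of $\RR^3_{\geq0}$ \textbf{projective} if its maximal cones are exactly the domains of linearity of a minimum of finitely many rational linear forms. A star subdivision of a projective fan is projective \cite[Proposition 11.1.6]{CLS}.

The domains of linearity of
\[\min(u_1+u_2+u_3,\ 2u_1+2u_2,\ 2u_1+2u_3,\ 2u_2+2u_3)\]
are the central cone $\cone{e_1+e_2,e_1+e_3,e_2+e_3}$ and the three corner cones
\[\kappa_i=\cone{e_i+e_j,\ e_i+e_l,\ e_i},\qquad\{i,j,l\}=\{1,2,3\}.\]
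Subdivide the central cone at $\one$. This gives a projective fan $\Sigma_0$ with six unimodular cones. Two corner cones share only a ray, so a star subdivision in one of them does not affect the others.

We describe the subdivisions in $\kappa_3$. The form $\omega(u)=u_1-u_2$ takes the values $(1,-1,0)$ on the generators $e_1+e_3,\ e_2+e_3,\ e_3$. Moreover,
\[\kappa_3\cap\ker\omega\subset H_3,\qquad\ZZ^3\cap\ker\omega=\ZZ\one+\ZZ e_3.\]
If we subdivide at the sum of two generators of a cone and pass to one of its two halves, then one value of $\omega$ is added to another. This is the inverse of a move.

Apply Lemma \ref{lmm:euclid} to $(1,-N,0)$ and read the moves backwards. After $O(\log N)$ subdivisions we reach a unimodular cone $\cone{b_1,b_2,p}\subset\kappa_3$ with
\[\omega(b_1)=1,\qquad\omega(b_2)=-N,\qquad\omega(p)=0.\]
Subdivide once more, at $b_1+p$. Do the same in $\kappa_1$ and $\kappa_2$, with the coordinates permuted, and call the resulting fan $\Sigma_N$.

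Each subdivision adds at most two maximal cones. So $\Sigma_N$ is a projective unimodular fan with $O(\log N)$ maximal cones. After clearing denominators and adding a linear form, these cones are the domains of linearity of $\min_ja_j\cdot u$, with one vector $a_j\in\NN_0^3$ for each cone. Define
\[f_N=\sum_jw^{2a_j}.\]
It has $O(\log N)$ terms, and $\Sigma_N$ is a toric resolution of it.

Put $q=Nb_1+b_2$. The vectors $p,q$ lie in $H_3$ and form a basis of $\ZZ^3\cap\ker\omega$. Hence $\cone{p,q}$ occurs in the Stern--Brocot tree of $H_3$, and its descendant $\tau=\cone{p,\ q+(N-1)p}$ has level at least $N-1$. The vector
\[q+(N-1)p=b_1+b_2+(N-1)(b_1+p)\]
lies in the interior of the maximal cone $\cone{b_1,b_2,b_1+p}$ of $\Sigma_N$, and this cone does not contain $p$. So no maximal cone contains $\tau$, and $h_{f_N}$ is not linear on $\tau$.

The same argument applies to $H_1$ and $H_2$. Lemma \ref{lmm:depth} with $m=N-1$ now proves Main theorem \ref{thm:depth}. \qed

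\section{Application and discussion of main theorem}

\subsection{size of the gap for binomials}
For the binomials $f_{a,b,c}$, the gap between trees and toric resolutions is never more than exponential. So Main theorem \ref{thm:explicit} is best possible in this family, up to the base of the exponential.

\begin{prp}
If $f_{a,b,c}$ has a toric resolution with $n$ charts, then it is resolved by a coordinate tree with at most $1+3\cdot16^n$ leaves.
\end{prp}
\begin{proof}
We use the labels of Section \ref{sec:generic_lower} and the maximum degree rule \cite{Gow,Hir}. For $a,b,c\geq0$, we show by induction on $\Phi(a,b,c)=1+c(a+b+c)$ that $L(a,b,-c)\leq\Phi(a,b,c)$. Resolved labels have $L=1$. Otherwise we may assume $a\geq b$ and $a,c\geq1$, and we take $T=\{1,3\}$.

If $a\geq c$, one child is resolved, and $1+\Phi(a-c,b,c)\leq\Phi(a,b,c)$. If $a<c$, the children are $(a,b,-(c-a))$ and, up to sign and order, $(c-a,c,-b)$. In this case
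\[\Phi(a,b,c)-\Phi(a,b,c-a)-\Phi(c-a,c,b)=2c(a-b)+b(2a-b)-1\geq0.\]
This completes the induction.

Dividing $a,b,c$ by a common factor affects neither kind of resolution. So assume $\gcd(a,b,c)=1$ and put $D=\max(a,b,c)$. The fan contains the ray through $(c,0,a)$. It divides $\cone{e_1,e_3}$ into at most $n$ cones, which have levels less than $n$ in the Stern--Brocot tree. The largest coordinate of a generator at most doubles at each level, so $\max(a,c)/\gcd(a,c)\leq2^n$. The same holds for $b$. Since $\gcd(a,c)\gcd(b,c)\leq c$, multiplying the two inequalities gives $D\leq4^n$. Finally, $\Phi(a,b,c)\leq1+3D^2$.
\end{proof}

\subsection{application to strong factorization}
A weak factorization of a birational map is a chain of blow-ups and blow-downs with non-singular centers. It is strong if all the blow-ups come first.

\begin{cor}
Over $\RR$ or $\mathbb C$, for every $N\geq2$ there is a projective toric birational morphism $Y_N\to\mathbb A^3$, with $Y_N$ non-singular, that has the following properties.
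\begin{enumerate}
\item $Y_N$ is obtained from $\mathbb A^3$ by $O(\log N)$ blow-ups and three blow-downs, all with irreducible non-singular toric centers.
\item If $X\to\mathbb A^3$ is a composition of blow-ups with non-singular centers and factors through $Y_N$, then it consists of at least $N$ blow-ups. The centers need not be toric or connected.
\end{enumerate}
In particular, every strong factorization of this morphism has length at least $N$.
\end{cor}
\begin{proof}
Let $Y_N$ be the toric variety of $\Sigma_N$. Starting from the orthant, subdivide at $\one$, then at the three vectors $e_i+e_j$, and then at the three vectors
\[\one+e_i=(e_i+e_j)+(e_i+e_l).\]
The result is also the subdivision of $\Sigma_0$ at these last three vectors. So seven blow-ups and three blow-downs lead to $\Sigma_0$, and $O(\log N)$ further blow-ups lead to $\Sigma_N$.

Property (P) for $f_N$ holds on $Y_N$, and hence on $X$. The proof of Lemma \ref{lmm:depth} is valid without change over $\mathbb C$. Section \ref{sec:construction} verified its hypothesis with $m=N-1$, which gives part 2.
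\end{proof}

By \cite[Theorems 1.1 and 3.1]{AP}, the same two fans have a common refinement that is reached by $O(\log^3N)$ weighted star subdivisions. So that polynomial bound has no analogue for ordinary blow-ups.

\section{Conclusions}
For sop polynomials in three variables with even exponents, and for ordinary blow-ups with non-singular algebraic centers, we have shown the following.

\begin{itemize}
\item An explicit binomial has a toric resolution with $O(k)$ charts but needs at least $F_k/2-1$ centers in every blow-up tree. For the binomials $f_{a,b,c}$, no gap larger than exponential is possible.
\item For almost all coprime triples $a,b,c\leq D$, the binomial $f_{a,b,c}$ has a toric resolution with $O(\log^7D)$ charts, while every resolving coordinate tree has at least $D^\delta$ leaves.
\item A polynomial with $O(\log N)$ terms can have a toric resolution with $O(\log N)$ charts and still force every resolving tree to have depth at least $N$. This also separates strong from weak factorization exponentially.
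\end{itemize}

These bounds concern the construction of a full resolution. They do not apply to weighted blow-ups, or to methods that find the RLCT without a tree, such as the linear program in \cite{Hir}. We have not determined the best value of $\delta$, or whether the exponential gap in depth already occurs for binomials.

\end{document}
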